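# Q-QUADRATIC CONVERGENCE TO CLUSTERS OF ZEROS FROM DATA AT ONE POINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smale's test at one point, and the Q-quadratic convergence that follows from it, concern a simple zero. We extend both to clusters of zeros of square complex analytic systems, of any corank and local structure, with constants independent of the number of unknowns. A Macaulay matrix at the given point yields a number $\alpha$. If $\alpha\le1/64$, it also yields an upper bound $m$ for the number of nearby zeros, and Newton's method for an auxiliary square system converges Q-quadratically. If $\alpha$ is below a bound depending only on the numerical corank, the zeros are counted exactly by the small singular values of a Macaulay matrix of explicit order. When the count is $m$, the iterates give the multiplication matrices and the centroid of the cluster, with an error estimate. These hypotheses hold near every isolated zero and persist under small perturbations of the system.

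**Key Words:** Newton's method, $\alpha$-theory, clusters of zeros, Macaulay matrix, Q-quadratic convergence

## 1. Introduction

To certify a point $x_0$ for a system $f(x)=0$ is to prove, from data at $x_0$, that solutions exist nearby and that an iteration reaches them quickly. Smale [13] did this for a simple zero. Da Cruz Neto and Ferreira [4] showed that under his hypothesis the convergence is Q-quadratic, and that the Newton step estimates the error from both sides. At a multiple zero the hypothesis fails. When several zeros lie close together, the natural object to certify is the whole cluster.

Such a theory is known in one variable and in embedding dimension one, by Giusti, Lecerf, Salvy and Yakoubsohn [7, 8]; see also Dedieu and Shub [6] and Hao et al. [10]. For higher corank, Lee, Li and Zhi [11] and Burr, Lee and Leykin [3] count the zeros near singularities of special types. For other singularities the method of [3] gives an upper bound, which in their Example 4.2 is 80 for a zero of multiplicity 11. They leave the remaining cases, and the approximation of clusters, for future work. Binyamini and Novikov [2] obtain general upper bounds from data at one point, with constants depending on the dimension. Becker and Sagraloff [1] count zeros of polynomial systems locally by elimination. The iterations in [9, 12, 14] are aimed at an exact multiple zero of the given system or of a nearby one.

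Our purpose is to treat arbitrary clusters of the given system. For a normalized system we define a number $\alpha$ from the Taylor coefficients at one point, and prove the following.

- If $\alpha\le(8q)^{-3}$, where $q-1$ is the numerical corank of the Jacobian, singular values of Macaulay matrices give the exact number of nearby zeros (Theorem 2). In particular, a wide enough gap between two singular values proves that the zeros exist (Corollary 1).
- Conversely, $m$ isolated zeros within a small distance $\rho$ of the point give $\alpha=4m\rho/s$, where $s$ is one such singular value (Theorem 3).
- If $\alpha\le1/64$, an auxiliary square system satisfies Smale's hypothesis, and Newton's method for it converges Q-quadratically (Theorem 4). If the count equals the upper bound supplied by the data, the limit determines the cluster, with an error estimate (Theorem 5).

The distances between the zeros play no role, and no nearby singular system is needed.

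Several tools are borrowed. Numerical nullities of Macaulay matrices are used to compute multiplicities in [5], and traces of multiplication matrices are used to refine a multiple zero in [14]. Lemma 1 and Theorem 1 adapt the Weierstrass–Hironaka division used in [2]; compare also [3, 7]. Lemma 3 is a quantitative form of the classical linkage argument for complete intersections. The auxiliary system is modelled on Bairstow's method. The main new step is Lemma 4, a bound for division without remainder, which turns small singular values into actual zeros.

## 2. Auxiliary Results

Let $S^k$ be the space of symmetric tensors in $(\mathbb C^n)^{\otimes k}$, with the Hermitian norm, and let $\operatorname{sym}$ denote the orthogonal projection onto symmetric tensors. The tensors $z^k=z\otimes\cdots\otimes z$ span $S^k$, and $S^{j+k}\subset S^j\otimes S^k$. A power series with values in a Hermitian space is written uniquely as $u(z)=\sum_kU_kz^k$, with $U_k$ linear on $S^k$. Using operator norms, put
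$$\|u\|_\tau=\sum_k\|U_k\|\tau^k .$$
Then $\|u\otimes u'\|_\tau\le\|u\|_\tau\|u'\|_\tau$. The scalar series of finite norm form a Banach algebra $\mathcal A_\tau$, in which polynomials are dense.

For a row $g=(g_1,\dots,g_n)$ of scalar series, write $g(z)\cdot y=\sum_i g_i(z)y_i=\sum_k\hat g_k(z^k\otimes y)$, where $\hat g_k$ is a linear form on $S^k\otimes\mathbb C^n$. Put $|g|_\tau=\sum_k\|\hat g_k\|\tau^k$. Then $\|g_i\|_\tau\le|g|_\tau$ and $|ug|_\tau\le\|u\|_\tau|g|_\tau$.

Let $f$ be analytic near $x_0\in\mathbb C^n$, with values in $\mathbb C^n$. After translating and rescaling the variable, and multiplying $f$ by a constant, **we assume throughout** that $x_0=0$ and
$$f(z)=\sum_kA_kz^k,\qquad \|f\|_1=\sum_k\|A_k\|\le1. \tag{1}$$
An isolated zero $\zeta$ is counted with its multiplicity, the dimension of its local algebra $\mathcal O_\zeta/(f)$.

Let $V_k=S^0\oplus\dots\oplus S^k$ and $v_k(z)=(1,z,\dots,z^k)$. The *Macaulay matrix* $T_k:V_k\to V_k\otimes\mathbb C^n$ is defined by
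$$v_k(z)\otimes f(z)=T_kv_k(z)+\text{terms of degree}>k .$$
It depends only on the derivatives of order at most $k$ at $x_0$. Each $T_k$ is a restriction of the operator
$$(T\lambda)_j=\sum_i(I\otimes A_i)\lambda_{j+i}$$
on square summable sequences, and $\|T\|\le1$ by (1). Singular values are listed in increasing order, $\sigma_1(T_k)\le\sigma_2(T_k)\le\cdots$.

**Data at one point.** These consist of integers $d,m\ge1$, numbers $\beta,\gamma>0$ and a linear map $G:V_d\otimes\mathbb C^n\to S^d$ such that, in block form,
$$GT_d=(B_0,\dots,B_{d-1},I),\qquad \|B_k\|\le\beta^{d-k},\qquad \|G\|\le\gamma,\qquad \sigma_{m+1}(T_d)\ge1/\gamma. \tag{2}$$
Necessarily $\gamma\ge1$. We put
$$\alpha=\beta\gamma,\qquad r=\frac1{8\gamma}.$$
For $d=m=1$ and $Df(0)$ invertible, one can let $G$ be $Df(0)^{-1}$ on $S^0\otimes\mathbb C^n$ and zero on $S^1\otimes\mathbb C^n$. Then $\beta$ bounds the Newton step, as in [13]. In general, finding $G$ for given $\beta,\gamma$ is a convex feasibility problem. An explicit choice appears in Corollary 1.

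By (2),
$$h(z):=G\big(v_d(z)\otimes f(z)\big)=z^d+\sum_{k\ne d}B_kz^k,\qquad \|B_k\|\le\gamma\ \text{ for }k>d. \tag{3}$$
If $\alpha\le1/64$, then $8\beta\le r$, and for $8\beta\le\tau\le r$ we have
$$\sum_{k<d}\|B_k\|\tau^{k-d}\le\frac17,\qquad \sum_{k>d}\|B_k\|\tau^{k-d}\le\frac17. \tag{4}$$

**Lemma 1.** *Let $\alpha\le1/64$. Every $u\in\mathcal A_r$ can be written as $u=u^\sharp+g\cdot f$, where $u^\sharp$ is a polynomial of degree less than $d$ and*
$$|g|_r\le2\gamma r^{-d}\|u\|_r,\qquad \|u^\sharp\|_\tau\le\|u\|_\tau\quad(8\beta\le\tau\le r).$$

**Proof.** Let $\pi u$ be the part of $u$ of degree less than $d$, and let
$$\Gamma u=\sum_{k\ge d}U_k\operatorname{sym}(z^{k-d}\otimes h).$$
By (4), $\|(\pi+\Gamma)u-u\|_\tau\le\frac27\|u-\pi u\|_\tau$. Hence $\pi+\Gamma$ is invertible on $\mathcal A_r$. Put $\tilde u=(\pi+\Gamma)^{-1}u$ and $u^\sharp=\pi\tilde u$. The same inequality, applied to $\tilde u$, gives
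$$\|u^\sharp\|_\tau+\tfrac57\|\tilde u-\pi\tilde u\|_\tau\le\|u\|_\tau .$$
By (3), $u-u^\sharp=\Gamma\tilde u=g\cdot f$ with $|g|_r\le\gamma r^{-d}(1-r)^{-1}\|\tilde u-\pi\tilde u\|_r$. This is at most $\frac85\gamma r^{-d}\|u\|_r$. □

Let $\mathcal I$ be the ideal of $\mathcal A_r$ generated by the components of $f$. Let $\mathcal D$ be the space of continuous linear forms vanishing on $\mathcal I$. We apply such forms to vector valued series componentwise.

**Theorem 1.** *Let $\alpha\le1/64$.*

*(a) The map $f$ has no zero with $3\beta\le\|z\|\le1/(3\gamma)$. The number $\mu$ of its zeros with $\|z\|<3\beta$ is finite. The ideal $\mathcal I$ is closed, and $\mathcal A_r/\mathcal I$ is the product of the local algebras of these zeros. Thus $\dim\mathcal D=\mu$.*

*(b) The map $\lambda\mapsto\lambda(v_{d-1})$ is injective on $\mathcal D$, and $\mu\le m$. If $\mu\ge1$, then*
$$\sigma_\mu(T_k)\le2(8\beta)^{k-d+2}\qquad(k\ge d-1). \tag{5}$$

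**Proof.** (a) In the stated range, (3) gives $\|h(z)-z^d\|<(\frac12+\frac12)\|z\|^d$, so $f(z)\ne0$.

By Lemma 1, $\mathcal I$ has finite codimension. It is the range of a bounded operator, hence closed. By density, $\mathcal A_r/\mathcal I$ is a finite dimensional quotient of the polynomial ring. Its characters are the evaluations at the zeros of $f$ in $\|z\|\le r$. These zeros are therefore finite in number, and they are interior points.

On polynomials, every $\lambda\in\mathcal D$ is thus a finite combination of derivatives at these zeros. By continuity the same formula holds on $\mathcal A_r$. Polynomials realize arbitrary finite jets at the zeros, and $\lambda$ annihilates all polynomial multiples of the $f_i$. Hence $\lambda$ factors through $\prod_\zeta\mathcal O_\zeta/(f)$. The natural surjection of $\mathcal A_r/\mathcal I$ onto this product is therefore injective.

(b) For $\lambda\in\mathcal D$ we have $\lambda(u)=\lambda(u^\sharp)$, which proves injectivity. Put $\lambda_j=\lambda(z^j)$. Lemma 1 with $\tau=8\beta$, applied to homogeneous $u$, gives
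$$\|\lambda_j\|\le(8\beta)^{j-d+1}\|\lambda(v_{d-1})\|\qquad(j\ge d).$$
The sequence $(\lambda_j)$ lies in the kernel of $T$. So, for $k\ge d-1$,
$$\|T_k\lambda(v_k)\|\le\sum_{j>k}\|\lambda_j\|\le2(8\beta)^{k-d+2}\|\lambda(v_k)\|.$$
The minimax principle gives (5). For $k=d$ the bound is at most $2r^2<1/\gamma$, so $\mu\le m$ by (2). □

We call these $\mu$ zeros *the cluster*.

We also need remainders modulo a monic polynomial $z^d-C(z)$, where $C(z)=\sum_{i<d}C_iz^i$ has values in $S^d$. Define polynomials $R_k=R_k(C)$, of degree less than $d$ in $z$ and with values in $S^k$, by
$$R_k=z^k\quad(k<d),\qquad R_{j+d}=\operatorname{sym}\sum_{i<d}(I\otimes C_i)R_{j+i}\quad(j\ge0). \tag{6}$$
In particular $R_d=C$. For $u=\sum U_kz^k$ put $\operatorname{rem}_Cu=\sum U_kR_k(C)$.

**Lemma 2.** *Let $d\ge1$ and $\tau>0$.*

*(a) If $\|C\|_\tau\le\tau^d$, then $\|R_k(C)\|_\tau\le\tau^k$ for all $k$.*

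*(b) For $k\ge d$ we have $R_k(C)=\sum_{p=1}^{k-d+1}R_{k,p}(C,\dots,C)$, where $R_{k,p}$ is $p$-linear and*
$$\|R_{k,p}(C^1,\dots,C^p)\|_\tau\le\tau^k\prod_l\big(\tau^{-d}\|C^l\|_\tau\big).$$

*(c) The differences $E_k=z^k-R_k(C)$ vanish for $k<d$ and satisfy*
$$E_{j+d}=\operatorname{sym}\Big(z^j\otimes E_d+\sum_{i<d}(I\otimes C_i)E_{j+i}\Big).$$

**Proof.** Parts (a) and (b) follow from (6) by induction on $k$, since $\sum_i\|C_i\|\tau^{j+i}=\tau^j\|C\|_\tau$. For (c), subtract (6) from the identity $z^{j+d}=\operatorname{sym}\big(z^j\otimes E_d+\sum_i(I\otimes C_i)z^{j+i}\big)$. □

Two elementary facts will be used repeatedly. First, if $L$ is linear on $V_k$ and $\tau\le1$, then
$$\|L\|\le\tau^{-k}\|Lv_k\|_\tau. \tag{7}$$
Second, orthogonal projections $P,Q$ of equal finite rank satisfy $\|P-Q\|=\|(I-Q)P\|$.

## 3. Existence and Number of Zeros

Smallness of $\alpha$ alone does not produce a zero. For $n=1$ and $f\equiv1$, condition (2) holds with $d=m=\gamma=1$ and any $\beta$. We need a lower bound for $\sigma_{\mu+1}(T_k)$, and it is here that we use the equality of the numbers of equations and unknowns.

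Let $\mathcal W$ be the algebra of series $\sum u_a\xi^a$ in $\xi_1,\dots,\xi_c$ with finite norm $\sum|u_a|t^{|a|}$, where $t>0$ is fixed.

**Lemma 3.** *Let $c,N\ge1$ and $a_1,a_2>0$. Let $F_j,P_{ij}\in\mathcal W$ and $H_i=\sum_jP_{ij}F_j$, for $1\le i,j\le c$. Suppose that*
$$\sum_i\|H_i-\xi_i^N\|\le t^N/4,\qquad \sum_j\|F_j\|\le a_1,\qquad \max_i\sum_j\|P_{ij}\|\le a_2 .$$
*Then every $u$ in the ideal $(F_1,\dots,F_c)$ can be written as $u=\sum_jb_jF_j$ with*
$$\sum_j\|b_j\|\le a_1^{-1}\big(1+2a_1a_2t^{-N}\big)^c\|u\|.$$

**Proof.** Consider the exterior algebra over $\mathcal W$ with generators $e_1,\dots,e_c$, normed by the sum of the norms of the coefficients. Let $\partial_0$ and $\partial_H$ be the $\mathcal W$-linear antiderivations with $\partial_0e_i=\xi_i^N$ and $\partial_He_i=H_i$.

For a monomial $\xi^ae_J$, let $i$ be the least index such that $i\in J$ or $\xi_i^N$ divides $\xi^a$. Put $\eta(\xi^ae_J)=\xi^a\xi_i^{-N}e_i\wedge e_J$ if this index exists and is not in $J$, and put $\eta(\xi^ae_J)=0$ otherwise. Then $\|\eta\|\le t^{-N}$. The index $i$ is the same for all terms of $\partial_0(\xi^ae_J)$, so $\partial_0\eta+\eta\partial_0=I$ in positive degrees.

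The operator $Z=\partial_H\eta+\eta\partial_H$ commutes with $\partial_H$, and $\|Z-I\|\le1/2$ in positive degrees. Thus $\eta'=Z^{-1}\eta$ has norm at most $2t^{-N}$. We claim that
$$\partial_H\eta'x=x \tag{8}$$
when $x$ is a $\partial_H$-cycle of positive degree, and when $x\in(H_1,\dots,H_c)$. In the first case $Zx=\partial_H\eta x$, which gives (8). In the second case $x=\partial_Hy$ with $y$ of degree one. Then $y=\partial_H\eta'y+\eta'x$, and we apply $\partial_H$.

Now adjoin exterior generators $e_1',\dots,e_c'$, with $\partial_He'_j=0$. Let $\partial_F$ be the antiderivation with $\partial_Fe_j'=F_j$ and $\partial_Fe_i=0$. Extend $\eta'$ by $\eta'(x\wedge e'_J)=\eta'x\wedge e'_J$. Each $e_i-\sum_jP_{ij}e'_j$ is annihilated by $\partial_H+\partial_F$, and hence so is
$$\omega=u\bigwedge_{i=1}^c\Big(e_i-\sum_jP_{ij}e'_j\Big).$$
Let $\omega_p$ be its part of degree $p$ in the $e_i$. Then
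$$\partial_H\omega_p=-\partial_F\omega_{p-1},\qquad \|\omega_p\|\le\tbinom cp a_2^{c-p}\|u\|.$$
Define $\theta_0=0$ and $\theta_{p+1}=\eta'(\omega_p-\partial_F\theta_p)$. We show by induction that
$$\partial_H\theta_{p+1}=\omega_p-\partial_F\theta_p\qquad(0\le p\le c). \tag{9}$$
The only coefficient of $\omega_0$ is $\pm u\det(P_{ij})$. It lies in $(H_1,\dots,H_c)$ by Cramer's rule, because $u\in(F_1,\dots,F_c)$. So (8) gives the case $p=0$. For $p\ge1$, the induction hypothesis gives
$$\partial_H(\omega_p-\partial_F\theta_p)=-\partial_F\omega_{p-1}+\partial_F(\omega_{p-1}-\partial_F\theta_{p-1})=0,$$
and (8) applies again.

Since $\theta_{c+1}=0$ for reasons of degree, (9) gives $u\,e_1\wedge\dots\wedge e_c=\partial_F\theta_c$. The element $\theta_c$ has degree one in the $e'_j$. Hence $u=\sum b_jF_j$ with $\sum\|b_j\|=\|\theta_c\|$. Finally, $\|\theta_{p+1}\|\le2t^{-N}(\|\omega_p\|+a_1\|\theta_p\|)$, so
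$$\|\theta_c\|\le a_1^{-1}\sum_{p<c}\tbinom cp(2a_1a_2t^{-N})^{c-p}\|u\|.\qquad\square$$

From now on, let $c$ be the number of singular values of $Df(0)$ smaller than $1/\gamma$. We call it the *numerical corank*, and put
$$q=c+1,\qquad w=\frac1{32\gamma q^2}.$$
On the span of $S^0$ and the corresponding $c$ right singular vectors, $T_1$ has norm at most $\|f(0)\|+1/\gamma$. Therefore
$$q\le m\quad\text{whenever}\quad \|f(0)\|+1/\gamma<\sigma_{m+1}(T_d). \tag{10}$$

**Lemma 4. (Exact Division)** *Let $\alpha\le(8q)^{-3}$. Every $u\in\mathcal I$ can be written in $\mathcal A_w$ as $u=g\cdot f$, with*
$$|g|_w\le\tfrac18\,w^{-2dq}\|u\|_r .$$

**Proof.** Put $t=4w=r/q^2$, so that $8\beta\le t/(8q)$. Unitary changes of variables and equations preserve all our norms. So we may write $z=(\xi,y)\in\mathbb C^c\times\mathbb C^{n-c}$ and $f=(f',f'')$, with $Df''(0)=(0,\Sigma)$ and $\|\Sigma^{-1}\|\le\gamma$. Then
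$$\tilde f:=\Sigma^{-1}f''=y+\varphi(z),\qquad \|\varphi-\varphi(0)\|_\tau\le\gamma\tau^2\quad(\tau\le1).$$
If $c=n$, these maps are zero and the variable $y$ is absent.

Suppose first that $\|\varphi(0)\|>2w$. Let $\psi$ be the component of $\tilde f$ along $\varphi(0)$. Then $|\psi(0)|>2w$ and $\|\psi-\psi(0)\|_w\le w+\gamma w^2\le\frac32w$. Hence $\|1/\psi\|_w\le2/w$. Writing $u=(u/\psi)\psi$ gives $|g|_w\le2\gamma w^{-1}\|u\|_r\le\frac1{16}w^{-2}\|u\|_r$, as required.

Assume now that $\|\varphi(0)\|\le t/2$.

*Step 1: elimination of $y$.* Expand a scalar or vector valued series as $u=\sum_{a,l}\xi^aU_{a,l}y^l$, and put $\|u\|'=\sum\|U_{a,l}\|t^{|a|+l}$. This norm is submultiplicative, and the multinomial theorem gives
$$\|u\|_t\le\|u\|'\le\|u\|_{qt}\le\|u\|_r .$$
In particular $\|\varphi\|'\le t/2+\gamma q^2t^2\le\frac34t$.

Repeat the proof of Lemma 1 in this norm, with
$$\pi u=u(\xi,0),\qquad \Gamma u=\sum_{a}\sum_{l\ge1}\xi^aU_{a,l}\operatorname{sym}(y^{l-1}\otimes\tilde f),$$
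and with $3/4$ in place of $2/7$. Every scalar $u$ of finite norm becomes $u=u^\flat+\Gamma\tilde u$, where $u^\flat\in\mathcal W$ and
$$\|u^\flat\|\le\|u\|',\qquad \Gamma\tilde u=g\cdot f,\qquad |g|_t\le4\gamma t^{-1}\|u\|'\le\tfrac12t^{-2}\|u\|'. \tag{11}$$
For each $\xi$ with $\max|\xi_i|\le t$, Brouwer's theorem gives a point $y(\xi)$ with $\|y(\xi)\|\le t$ and $\tilde f(\xi,y(\xi))=0$. Then $u^\flat(\xi)=u(\xi,y(\xi))$. So $u\mapsto u^\flat$ is an algebra homomorphism which fixes $\mathcal W$ and annihilates the components of $f''$. If $c=0$, then $u^\flat=0$ for $u\in\mathcal I$, and (11) finishes the proof.

*Step 2: division in $\mathcal W$.* Let $c\ge1$, $N=2d-1$ and $F_j=f_j^\flat$ for $j\le c$. Then $\|F_j\|\le1$. By Lemma 1,
$$\xi_i^N-(\xi_i^N)^\sharp=g^{(i)}\cdot f,\qquad |g^{(i)}|_r\le2\gamma .$$
Applying $\flat$ gives elements $H_i=\sum_jP_{ij}F_j$ with $\|P_{ij}\|\le2\gamma$. Since $(\xi_i^N)^\sharp$ has degree less than $d$, Lemma 1 with $\tau=8\beta$ yields
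$$\|H_i-\xi_i^N\|\le\|(\xi_i^N)^\sharp\|_{qt}\le\Big(\frac{qt}{8\beta}\Big)^{d-1}(8\beta)^N=(qt)^{d-1}(8\beta)^d\le\frac{t^N}{8q}.$$
Thus Lemma 3 applies with $a_1=q$ and $a_2=2\gamma q$, for which $2a_1a_2t^{-N}=\frac12t^{-2d}$. For $u\in\mathcal I$ we have $u^\flat\in(F_1,\dots,F_c)$. Hence
$$u^\flat=\sum_j b_jF_j,\qquad \sum_j\|b_j\|\le t^{-2dc}\|u\|_r .$$

*Step 3: return to $f$.* Write
$$u=(u-u^\flat)+\sum_jb_jf_j-\sum_jb_j(f_j-f_j^\flat).$$
Applying (11) to $u$ and to the $f_j$, we obtain $u=g\cdot f$ with
$$|g|_w\le|g|_t\le\Big(\tfrac12t^{-2}+t^{-2dc}\big(1+\tfrac12t^{-2}\big)\Big)\|u\|_r\le2t^{-2dq}\|u\|_r\le\tfrac18w^{-2dq}\|u\|_r .\qquad\square$$

**Theorem 2.** *Assume (1), (2) and $\alpha\le(8q)^{-3}$. Let $\mu$ be the number of zeros of $f$ in $\|z\|\le1/(3\gamma)$. Let $\mu_k$ be the number of singular values of $T_k$ not exceeding $w^{k+2dq}$. Then*
$$\mu_k\le\mu\le m\quad\text{for all }k\ge0,\qquad \mu_k=\mu\quad\text{for }k\ge2d(q+1)\log_2(1/w).$$
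*In particular, $\mu=m$ if and only if $\mu_k=m$ for some $k$.*

**Proof.** Suppose that $\mu_k>\mu$. Since $\mathcal I$ has codimension $\mu$, the span of the first $\mu_k$ right singular vectors of $T_k$ contains a unit vector $x$ such that the polynomial $u(z)=x^*v_k(z)$ lies in $\mathcal I$. We have $\|u\|_r\le2$.

Write $u=g\cdot f$ as in Lemma 4. Comparing the terms of degree at most $k$ gives $x^*=(\hat g_0,\dots,\hat g_k)T_k$. Therefore
$$1\le w^{-k}|g|_w\,\|T_kx\|\le w^{-k}\cdot\tfrac14w^{-2dq}\cdot w^{k+2dq}=\tfrac14,$$
a contradiction. So $\mu_k\le\mu$, and $\mu\le m$ by Theorem 1.

For the equality we may assume $\mu\ge1$. Since $8\beta\le w/2$, inequality (5) gives $\sigma_\mu(T_k)\le2(w/2)^{k-d+2}$. This is at most $w^{k+2dq}$ as soon as
$$k\ge d-1+(2dq+d-2)\log_2(1/w),$$
which holds in the stated range. □

For tight clusters, two singular values suffice and no choice of $G$ is involved.

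**Corollary 1.** *Assume (1). Let $d\ge1$ and $1\le m\le\dim V_{d-1}$. Put $\varepsilon=\sigma_m(T_{d-1})$ and $s=\sigma_{m+1}(T_d)$. If $s>0$ and*
$$\varepsilon\le\Big(\frac{s}{64m^2}\Big)^{(2m+1)d}, \tag{12}$$
*then $f$ has exactly $m$ zeros in $\|z\|\le s/6$, and all of them lie in $\|z\|\le3(2\varepsilon/s)^{1/d}$. Moreover, there are data (2) with $\gamma=2/s$ and $\alpha\le(8q)^{-3}$.*

**Proof.** Let $P$ and $Q$ be the orthogonal projections of $V_d$ onto the spans of the first $m$ right singular vectors of $T_{d-1}$ and of $T_d$, respectively. The singular value decomposition gives a matrix $T^+$ with $T^+T_d=I-Q$ and $\|T^+\|\le1/s$. Thus $\|P-Q\|=\|T^+T_dP\|\le\varepsilon/s\le1/2$.

Let $\pi_d$ be the projection onto $S^d$. Since $\pi_dP=0$, the matrix $\pi_dT^+T_d$ is within $\varepsilon/s$ of $(0,\dots,0,I)$. Let $J$ be its last block, and put $G=J^{-1}\pi_dT^+$. Then (2) holds with $\gamma=2/s$ and any $\beta\in(0,1]$ such that $\beta^d\ge2\varepsilon/s$.

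Let $w_0=s/(64m^2)$. By (12), $(2\varepsilon/s)^{1/d}\le w_0^2$. Any positive $\beta$ between these two numbers gives $\alpha\le(8m)^{-3}$.

Next we bound $a=\|f(0)\|$. Take a unit vector $x\in V_{d-1}$ with $\|Tx\|\le\varepsilon$, and let $l_j$ be the norm of its part of degree at least $j$. The rows of $T$ of index at least $j$ give $al_j\le\varepsilon+l_{j+1}$. Since $l_0=1$, $l_d=0$ and $a\le1$, it follows that $a^d\le d\varepsilon$. So $a\le2\varepsilon^{1/d}<s/2$, and $q\le m$ by (10).

Consequently $\alpha\le(8q)^{-3}$, $w\ge w_0$ and $\varepsilon\le w^{d-1+2dq}$. Theorem 2 with $k=d-1$ gives $\mu=m$. Theorem 1 gives the location of the zeros, on letting $\beta$ decrease to $(2\varepsilon/s)^{1/d}$. □

We do not know the best exponent in (12). It cannot be smaller than $d+1$: for small $a>0$, the function $\frac13(2a^{d+1}+az^d+z^{d+1})$ has no zero in $|z|<a$, while for $m=d$ it has $\varepsilon=\frac23a^{d+1}$ and $a/3\le s\le a$.

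The next result shows that the general data (2) require much less of the cluster than (12) does.

**Theorem 3.** *Assume (1), and let $m\ge1$ and $s=\sigma_{m+1}(T_m)$. Suppose that $f$ has at least $m$ isolated zeros, counted with multiplicity, in $\|z\|\le\rho$, where $0<\rho\le s/(256m)$. Then there are data (2) with*
$$d=m,\qquad \beta=2m\rho,\qquad \gamma=2/s,\qquad \alpha=4m\rho/s\le1/64 .$$
*For these data $\mu=m$ and $q\le m$. If $\rho\le s/(2048m^4)$, then also $\alpha\le(8q)^{-3}$.*

**Proof.** The transposed multiplication operators commute on the sum of the duals of the local algebras of these zeros. Hence they have an invariant subspace $\mathcal D'$ of dimension $m$, with joint eigenvalues $\zeta_1,\dots,\zeta_m$ of norm at most $\rho$. Put
$$\chi(z)=\operatorname{sym}\big((z-\zeta_1)\otimes\dots\otimes(z-\zeta_m)\big)=Lv_m(z).$$
For every linear form $\ell$, the Cayley–Hamilton theorem shows that $\mathcal D'$ annihilates all multiples of $\ell^{\otimes m}\chi=\prod_j\ell(z-\zeta_j)$. The forms $\ell^{\otimes m}$ span the dual of $S^m$. So $\mathcal D'$ annihilates all multiples of the components of $\chi$.

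With $\beta=2m\rho\le s/128$, we have
$$\|\chi-z^m\|_\beta\le(\beta+\rho)^m-\beta^m\le\tfrac23\beta^m,\qquad \|L\|\le(1+\rho)^m\le e^{1/256}.$$
Write $\operatorname{sym}(z\otimes\chi)=z^{m+1}-C(z)$, and use Lemma 2 with $m+1$ in place of $d$. It gives $\|R_k\|_\beta\le\beta^k$, and $\lambda(z^k)=\lambda(R_k)$ for all $\lambda\in\mathcal D'$.

Define $\tilde T$ by $\tilde Tv_m=\operatorname{rem}_C(v_m\otimes f)$. The vectors $\lambda(v_m)$, $\lambda\in\mathcal D'$, then form an $m$-dimensional subspace of $\ker\tilde T\cap\ker L$. The coefficients of $v_m\otimes f$ have norm at most one, so
$$\|(\tilde T-T_m)v_m\|_\beta\le\sum_{k>m}\beta^k\le2\beta^{m+1}.$$
By (7), $\sigma_{m+1}(\tilde T)\ge s-2\beta\ge\frac{63}{64}s$. Thus $\ker\tilde T$ is exactly that subspace, and $L=G_0\tilde T$ for some $G_0$ with $\|G_0\|\le3/(2s)$. It follows that
$$\|G_0T_mv_m-\chi\|_\beta\le\beta^m/32 .$$
So the last block $J$ of $G_0T_m$ satisfies $\|J-I\|\le1/32$, and the block of index $k<m$ has norm at most $(\frac23+\frac1{32})\beta^{m-k}$. Hence $G=J^{-1}G_0$ satisfies (2).

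Theorem 1 gives $\mu\le m$, so $\mu=m$. Since $f(\zeta_1)=0$, (1) gives $\|f(0)\|\le\rho$, and $q\le m$ follows from (10). The last assertion is now immediate. □

If $x_0$ is an isolated zero of multiplicity $m$, then $\ker T_m$ embeds in the dual of its local algebra, so $s>0$. Under small changes of the system and of the base point, $s$ stays bounded below, and $m$ zeros remain within a distance $\rho$ that tends to zero with the change. Thus Theorem 3 applies near every isolated zero, whatever its structure.

## 4. Q-Quadratic Convergence

We now attach to the data (2) a square system with a simple zero. Let $\mathcal C$ be the finite dimensional space of polynomials of degree less than $d$ with values in $S^d$, with the norm $|C|=r^{-d}\|C\|_r$. Define
$$\Phi(C)=\operatorname{rem}_Ch=C+\sum_{k\ne d}B_kR_k(C)\in\mathcal C,$$
and consider Newton's method
$$C^{(0)}=0,\qquad C^{(\nu+1)}=C^{(\nu)}-D\Phi(C^{(\nu)})^{-1}\Phi(C^{(\nu)}). \tag{13}$$
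If $f$ is polynomial, so is $\Phi$. For the data with $d=1$ described after (2), $\Phi(C)=Df(0)^{-1}f(C)$, and (13) is Newton's method for $f$ itself.

**Lemma 5.** *Let $\alpha\le1/64$. Then $\Phi$ is analytic on $|C|<1$, and $|\Phi(0)|\le\frac{64}7\alpha$. For $|C|\le1/2$,*
$$\|D\Phi(C)-I\|\le\tfrac13,\qquad \|D^2\Phi(C)\|\le0.35 .$$
*Moreover, Smale's invariant satisfies*
$$\alpha(\Phi,0):=|D\Phi(0)^{-1}\Phi(0)|\;\sup_{p\ge2}\Big\|\frac{D\Phi(0)^{-1}D^p\Phi(0)}{p!}\Big\|^{1/(p-1)}\le2\alpha .$$

**Proof.** By (2), $|\Phi(0)|\le\sum_{j\ge1}(8\alpha)^j\le\frac{64}7\alpha$. By Lemma 2(b),
$$\Phi(C)=\Phi(0)+C+\sum_{p\ge1}\Psi_p(C,\dots,C),$$
where $\Psi_p$ is the sum of the maps $B_kR_{k,p}$ over $k\ge\max(d+1,d+p-1)$. From (3),
$$\|\Psi_1\|\le\tfrac17,\qquad \|\Psi_p\|\le\frac{\gamma r^{p-1}}{1-r}\le\tfrac17\,8^{2-p}\quad(p\ge2).$$
For $|C|\le1/2$ this gives
$$\|D^2\Phi(C)\|\le\tfrac17\sum_{p\ge2}p(p-1)16^{2-p}=\tfrac27\big(\tfrac{16}{15}\big)^3<0.35,$$
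and so $\|D\Phi(C)-I\|\le\frac17+0.175<\frac13$. Finally, $\|D\Phi(0)^{-1}\|\le7/6$, so the two factors of $\alpha(\Phi,0)$ are at most $\frac{32}3\alpha$ and $\frac16$. □

Thus $\Phi$ satisfies Smale's hypothesis at $0$, and we can argue as in [4].

**Theorem 4.** *Assume (1), (2) and $\alpha\le1/64$. Then $\Phi$ has a unique zero $\hat C$ in $|C|\le1/2$, and $|\hat C|\le14\alpha$. The iterates (13) are well defined, stay in $|C|\le1/4$ and converge to $\hat C$. For all $\nu\ge0$,*
$$|C^{(\nu+1)}-\hat C|\le\tfrac13\,|C^{(\nu)}-\hat C|^2, \tag{14}$$
$$\tfrac{12}{13}\,|C^{(\nu+1)}-C^{(\nu)}|\le|C^{(\nu)}-\hat C|\le\tfrac{12}{11}\,|C^{(\nu+1)}-C^{(\nu)}|. \tag{15}$$
*Furthermore, $u-\operatorname{rem}_{\hat C}u\in\mathcal I$ for every $u\in\mathcal A_r$.*

**Proof.** By Lemma 5, $C\mapsto C-\Phi(C)$ maps the ball $|C|\le1/2$ into itself with Lipschitz constant $1/3$. Its unique fixed point $\hat C$ satisfies $|\hat C|\le\frac32|\Phi(0)|\le14\alpha\le7/32$.

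In this ball $\|D\Phi^{-1}\|\le3/2$. By Taylor's formula, a Newton step from $C$ has error at most $\frac32\cdot\frac{0.35}2|C-\hat C|^2\le\frac13|C-\hat C|^2$. Induction now gives (14), together with
$$|C^{(\nu+1)}-\hat C|\le\tfrac1{12}|C^{(\nu)}-\hat C|,\qquad |C^{(\nu+1)}|\le\tfrac7{32}+\tfrac1{48}<\tfrac14 .$$
Convergence follows, and the triangle inequality gives (15).

For the last assertion, let $\lambda\in\mathcal D$ and $E_k=z^k-R_k(\hat C)$. Put
$$a=\sup_l r^{-l-d}\|\lambda(z^l\otimes E_d)\|,\qquad b=\sup_{l,k}r^{-l-k}\|\lambda(z^l\otimes E_k)\|.$$
Both are finite by Lemma 2(a). Since $\Phi(\hat C)=0$, we have $h=E_d+\sum_{k>d}B_kE_k$. Since $\lambda(z^l\otimes h)=0$, inequality (4) gives $a\le b/7$. Lemma 2(c) gives $b\le a+|\hat C|\,b\le a+b/4$. Hence $b=0$.

So every $\lambda\in\mathcal D$ annihilates $u-\operatorname{rem}_{\hat C}u=\sum U_kE_k$. As $\mathcal I$ is closed, this series belongs to $\mathcal I$. □

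It remains to read the cluster off the iterates. For a linear form $\ell$ on $\mathbb C^n$, define linear maps $K(C)$ and $X_\ell(C)$ on $V_{d-1}$ by
$$K(C)v_{d-1}=\operatorname{rem}_C(v_d\otimes f),\qquad X_\ell(C)v_{d-1}=\operatorname{rem}_C(\ell\,v_{d-1}).$$
Let $\Pi(C)$ be the orthogonal projection onto the span of the first $m$ right singular vectors of $K(C)$. Put
$$M_\ell(C)=\Pi(C)X_\ell(C)\Pi(C),$$
and define $x(C)\in\mathbb C^n$ by $\ell(x(C))=\frac1m\operatorname{tr}M_\ell(C)$ for all $\ell$.

**Theorem 5.** *Assume (1), (2) and $\alpha\le1/64$. Suppose that $\mu=m$, as certified for instance by Theorem 2 or Corollary 1. Let $\zeta_1,\dots,\zeta_m$ be the zeros of the cluster, repeated according to multiplicity.*

*Then $\lambda\mapsto\lambda(v_{d-1})$ identifies $\mathcal D$ with $\ker K(\hat C)$, which is the range of $\Pi(\hat C)$. On this space $M_\ell(\hat C)$ is the transpose of multiplication by $\ell$ in $\mathcal A_r/\mathcal I$, and its eigenvalues are $\ell(\zeta_1),\dots,\ell(\zeta_m)$. For $\|\ell\|\le1$ and all $\nu\ge0$,*
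$$\|M_\ell(C^{(\nu)})-M_\ell(\hat C)\|\le|C^{(\nu+1)}-C^{(\nu)}|,$$
$$\Big\|x(C^{(\nu)})-\frac{\zeta_1+\dots+\zeta_m}m\Big\|\le|C^{(\nu+1)}-C^{(\nu)}| .$$

**Proof.** For $|C|,|C'|\le1/4$ and $k\ge d$, Lemma 2(b) gives
$$\|R_k(C)-R_k(C')\|_r\le r^k\sum_{p\ge1}p\,4^{1-p}|C-C'|=\tfrac{16}9r^k|C-C'|.$$
Summing over $k\ge d$ and using (7), we get
$$\|K(C)-K(C')\|\le\frac{16}9\cdot\frac r{1-r}\,|C-C'|\le\frac2{7\gamma}|C-C'|. \tag{16}$$
The map $K(0)$ is the restriction of $T_d$ to $V_{d-1}$. By (2) and (16), $K(C)$ has at most $m$ singular values smaller than $13/(14\gamma)$.

For $\lambda\in\mathcal D$, the last assertion of Theorem 4 gives
$$K(\hat C)\lambda(v_{d-1})=\lambda(v_d\otimes f)=0,\qquad X_\ell(\hat C)\lambda(v_{d-1})=\lambda(\ell\,v_{d-1}).$$
Since $\dim\mathcal D=m$, the first identity and Theorem 1(b) identify $\mathcal D$ with $\ker K(\hat C)$. The second identifies $M_\ell(\hat C)$ with the transposed multiplication. Its eigenvalues are as stated by Theorem 1(a), because $\ell-\ell(\zeta)$ is nilpotent in the local algebra at $\zeta$. In particular $x(\hat C)$ is the centroid.

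Let $C=C^{(\nu)}$ and $\delta=|C-\hat C|\le1/4$. By (16), $\|K(C)\Pi(\hat C)\|\le2\delta/(7\gamma)$. So the first $m$ singular values of $K(C)$ are separated from the others, and
$$\|\Pi(C)-\Pi(\hat C)\|=\|(I-\Pi(C))\Pi(\hat C)\|\le\frac{14\gamma}{13}\cdot\frac{2\delta}{7\gamma}\le\frac\delta3 .$$
The map $X_\ell(0)$ is a shift of norm at most one. Only the last block row of $X_\ell(C)$ depends on $C$, and it equals $(I\otimes\ell)(C_0,\dots,C_{d-1})$. Hence, by (7),
$$\|X_\ell(C)\|\le1+r/4\le\tfrac{33}{32},\qquad \|X_\ell(C)-X_\ell(\hat C)\|\le r\delta\le\delta/8 .$$
Therefore
$$\|M_\ell(C)-M_\ell(\hat C)\|\le\Big(2\cdot\frac13\cdot\frac{33}{32}+\frac18\Big)\delta=\frac{13}{16}\,\delta .$$
The same bound holds for $\frac1m|\operatorname{tr}M_\ell(C)-\operatorname{tr}M_\ell(\hat C)|$, because $\operatorname{tr}M_\ell=\operatorname{tr}(\Pi X_\ell)$ and $\Pi(C)-\Pi(\hat C)$ has rank at most $2m$. Since $\frac{13}{16}\cdot\frac{12}{11}<1$, both estimates follow from (15). □
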